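# GAUSSIAN WIDTH DETERMINES THE MINIMAX REGRET OF LINEAR MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Over $T$ episodes of length $H$, the minimax regret of $d$-dimensional linear Markov decision processes (MDPs) is $\widetilde\Theta(d\sqrt{H^3T})$. For tabular MDPs, which are a special case, it is $\widetilde\Theta(\sqrt{dH^3T})$. We show that both rates come from one formula. To any family $\mathcal A$ of action sets we assign a Gaussian width $\Gamma(\mathcal A)$. For every nondegenerate family closed under taking subsets, the minimax regret of linear MDPs with action sets in $\mathcal A$ is $\widetilde\Theta(\Gamma(\mathcal A)\sqrt{H^3T})$. This holds once $T$ exceeds a threshold, which is polynomial for well-conditioned features of polynomial precision. A single polynomial-time algorithm attains the rate for all families. It does not know $\mathcal A$ and accesses action sets only through linear optimization. With $K$ actions per state and arbitrarily many states, its leading term is $\widetilde O(\sqrt{dH^3T\log K})$. The upper bound rests on an elliptical potential lemma for Gaussian width. The lower bound uses online learning of quantum states to find action sets on which a given adaptive learner is uninformed.

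## 1 INTRODUCTION

In a linear MDP, each action available at a state is a vector in $\mathbb R^d$, and its mean reward and transition probabilities are linear in that vector (Jin et al., 2020). Episodes of length one give contextual linear bandits. Standard basis vectors give tabular MDPs. Between these lie problems with a few actions and many states, with combinatorial actions, or with continuous controls in part of the state space.

Existing regret bounds do not distinguish these problems. He et al. (2023) and Agarwal et al. (2023) obtain $\widetilde O(d\sqrt{H^3T})$, matching a lower bound that uses exponentially many actions (Zhou et al., 2021). On a tabular MDP this exceeds the optimal rate by a factor $\sqrt d$. Their algorithms also maximize a nonlinear bonus, which is intractable on general large action sets.

Our starting point is GWidExplore (Anonymous, 2026), an oracle-efficient algorithm for contextual linear bandits. It measures uncertainty by Gaussian width and explores by optimizing a Gaussian objective. Its analysis bounds the correlation between that objective and the chosen action by Cauchy–Schwarz, which gives regret $\widetilde O(d\sqrt T)$. We show that the correlation itself, maximized over distributions of states and actions, is the statistical complexity of the problem, even with unknown dynamics. We call it $\Gamma(\mathcal A)$ and prove matching upper and lower bounds of order $\Gamma(\mathcal A)\sqrt{H^3T}$. Section 3 gives the precise statements.

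The algorithm first learns a crude value function. The leading source of error is then the estimation of $H$ fixed vectors, the Bellman backups of that function. The algorithm explores by adding Gaussian noise to estimates of these vectors. An optimistic planner handles everything else at lower-order cost.

The proof faces three obstacles. The design changes from episode to episode, whereas $\Gamma$ refers to a single design. The states visited depend on the Gaussian noise. Finally, adaptive sampling can beat Gaussian width on a fixed action set, so the lower bound must construct sets on which it cannot. Section 5 explains how each is overcome, and the appendices contain complete proofs.

## 2 RELATED WORK

**Minimax reinforcement learning.** The tabular rate is established by Azar et al. (2017), Zhang et al. (2020) and Domingues et al. (2021). For contextual linear bandits with $K$ actions, the rate is $\sqrt{dT}$ up to logarithms (Chu et al., 2011). We know of no earlier bound of order $\sqrt{dH^3T\log K}$ for linear MDPs. Randomized value iteration has a larger dependence on $d$ (Zanette et al., 2020). Experimental design over policies (Wagenmaker and Jamieson, 2022) and the decision-estimation coefficient (Foster et al., 2021) adapt to structure, but their upper bounds carry an entropy factor that can be polynomial in $d$.

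**Efficient randomized exploration.** Besides GWidExplore, the closest algorithm is the staged Gaussian sampling of Gopalan (2026), which has regret $O(d\sqrt T)$ on a fixed action set. We take from it the frozen sampling mean and the convexity argument that cancels estimation error between phases (Appendix B.4). We also use the reward-free exploration of Wang et al. (2020), reference values as in Zhang et al. (2020), variance weights as in Zhou et al. (2021), and the polyhedral bonus of Dani et al. (2008).

**Gaussian width and experimental design.** Katz-Samuels et al. (2020) and Wagenmaker et al. (2021) prove width-based upper bounds for fixed action sets. Maiti et al. (2026) show that width characterizes nonadaptive best-arm identification, and that adaptive sampling can be polynomially better on a union of balls. Our lower bound applies to adaptive learners because the family is closed under subsets.

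**Information-theoretic tools.** Chaining with mutual information is due to Asadi et al. (2018). Liu (2025) and Zadik (2026) relate Gaussian width to rate-distortion and to estimation in the Gaussian channel, and Appendix A builds on that viewpoint. Lemma C.1 adapts the method of describing a quantum state by a learner's mistakes (Aaronson, 2005; Aaronson et al., 2018).

## 3 PROBLEM SETUP AND MAIN RESULT

**Notation.** We write $\mathbb B^d$ for the Euclidean unit ball, $\|x\|_M=\sqrt{x^\top Mx}$, and $\gamma=\mathcal N(0,I_d)$. The projection of $y$ onto $[a,b]$ is $[y]_a^b$. Mutual information and relative entropy are $I(\cdot\,;\cdot)$ and $D(\cdot\|\cdot)$. Logarithms are natural unless subscripted, and $c,C$ are positive universal constants.

**Protocol.** There are $T\ge2$ episodes. The state space is countable and is partitioned into stages $1,\dots,H$. Initial states are i.i.d. from an unknown law. At state $s$ the learner picks an action from a nonempty compact set $A(s)\subseteq\mathbb B^d$.

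**Assumption 3.1 (Linear MDP).** Playing $x$ at stage $h$ gives a reward in $[0,1]$ with mean $\langle x,\theta_h\rangle$. It leads to state $s'$ with probability $\langle x,\mu_h(s')\rangle$, and with the remaining probability the episode ends. Given the past, the law of the outcome depends only on $(h,x)$, and $\mu_H=0$. With $\mu_hf=\sum_{s'}f(s')\mu_h(s')$, the unknown parameters satisfy $\|\theta_h\|\le2\sqrt d$ and $\|\mu_hf\|\le2\sqrt d\,\|f\|_\infty$.

An ended episode stays in a state $\bot$ with $A(\bot)=\{0\}$, where all value functions vanish. We write $Pf(x)=\langle x,\mu_hf\rangle$ when the stage is clear.

**Regret.** The regret $R_T$ is $T$ times the optimal expected return, minus the total reward collected. For a family $\mathcal A$ of nonempty compact subsets of $\mathbb B^d$, let $\mathfrak R_T(\mathcal A)$ be the minimax value of $\mathbb ER_T$ over linear MDPs with $A(s)\in\mathcal A$ for all $s\ne\bot$. In this definition the learner may know all action sets and use unlimited computation.

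**Assumption 3.2 (Linear-optimization oracle).** Given a visited state $s$ and $w\in\mathbb R^d$, the oracle returns a maximizer of $\langle w,x\rangle$ over $A(s)$, as a measurable function of the query. Real arithmetic and Gaussian sampling are exact.

**Definition 3.3 (Width of a family).** For $\lambda\ge0$, let
$$\Gamma_\lambda(\mathcal A)=\sup\ \mathbb E\langle G,MX\rangle .$$
The supremum is over matrices $M\in\mathbb R^{d\times d}$ and joint laws of $(A,G,X)$ such that:

- $A$ takes finitely many values in $\mathcal A$, and $G\sim\gamma$ is independent of $A$;
- $X\in A$ almost surely;
- $M(\mathbb EXX^\top+\lambda I_d)M^\top\preceq I_d$.

Put $\bar\Gamma_\lambda=\Gamma_\lambda+\sqrt d$. We omit the subscript when $\lambda=0$.

It suffices to take $M=(\mathbb EXX^\top+\lambda I_d)^{-1/2}$, with a pseudoinverse if needed. Indeed, every contraction is an average of orthogonal matrices, and these can be absorbed into $G$. Hence $\Gamma_\lambda\uparrow\Gamma$ as $\lambda\downarrow0$, and $\Gamma$ is unchanged by rescaling the family.

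**Lemma 3.4 (Basic bounds).** *We have $\Gamma\le d$. If all members of $\mathcal A$ have at most $K$ points, then $\Gamma\le\sqrt{2d\log K}$. For finitely many families, $\Gamma(\bigcup_i\mathcal A_i)^2\le\sum_i\Gamma(\mathcal A_i)^2$, with equality if they lie in orthogonal subspaces.*

*Proof.* Since $\mathbb E\|MX\|^2\le d$ and $\mathbb E\|\mathbb E[G\mid A,X]\|^2\le\min\{d,2I(G;X\mid A)\}$, Cauchy–Schwarz gives the first two claims. If $A$ is drawn from $\mathcal A_i$ with probability $p_i$, then $\sqrt{p_i}M$ is admissible for the conditional law. Thus $\mathbb E\langle G,MX\rangle\le\sum_i\sqrt{p_i}\,\Gamma(\mathcal A_i)$. In the orthogonal case, mix near-optimal laws with $p_i\propto\Gamma(\mathcal A_i)^2$. ∎

Only the lower bound needs the next assumption.

**Assumption 3.5 (Subset-closed, nondegenerate family).**

(a) Every nonempty finite subset of a member of $\mathcal A$ is a member.

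(b) Some $\iota$ with $\|\iota\|\le\sqrt d$ satisfies $\langle\iota,x\rangle=1$ for all $x\in\bigcup\mathcal A$.

(c) $\mathcal A$ contains $k\ge d/4$ two-point sets whose $2k$ points are linearly independent. We write $1/\kappa$ for the least nonzero eigenvalue of the average of $xx^\top$ over these points.

Part (b) says that constants are linear functions of the features, as they must be whenever transition probabilities sum to one. Part (c) excludes families with almost no choices to make. It implies $\Gamma\ge\sqrt{2k/\pi}$, by drawing a uniform pair and taking the point with larger $\langle G,Mx\rangle$. So $\bar\Gamma\le C\Gamma$ under this assumption.

**Theorem 3.6 (Main result).** *Let Assumptions 3.1 and 3.2 hold.*

*(i) (Regret) If all action sets belong to $\mathcal A$, then Algorithm 1, given only $(d,H,T)$, satisfies*
$$\mathbb ER_T\le C\,\bar\Gamma(\mathcal A)\sqrt{H^3T}\,\log^3T+C(dH\log T)^{12}\,T^{5/12}.$$

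*(ii) (Computation) It uses $O(dHT)$ oracle calls and $\operatorname{poly}(d,H,T)$ other operations per episode.*

*(iii) (Lower bound) If $\mathcal A$ satisfies Assumption 3.5, $H\ge2$ and $T\ge CH(d\kappa)^5$, then*
$$\mathfrak R_T(\mathcal A)\ge\frac{c\,\bar\Gamma_\lambda(\mathcal A)}{\log^2(2d)}\sqrt{H^3T},\qquad\lambda=d(H/T)^{1/5}.$$

Since $\Gamma_\lambda\uparrow\Gamma$, the bounds match up to logarithms for all large $T$. For features of finite precision, Appendix D gives an explicit threshold.

**Corollary 3.7.** *Suppose $\mathcal A$ satisfies Assumption 3.5, its features lie in $q^{-1}\mathbb Z^d$ for some $q\ge1$, and $H\ge2$. For all $T\ge(2dHq\kappa)^C$,*
$$\frac{c}{\log^4T}\,\Gamma(\mathcal A)\sqrt{H^3T}\ \le\ \mathfrak R_T(\mathcal A)\ \le\ C\log^3T\cdot\Gamma(\mathcal A)\sqrt{H^3T}.$$

**Remark 3.8 (Special cases).** By Lemma 3.4, the same algorithm has the following leading terms, up to logarithms.

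| Action sets | Regret |
|---|---|
| Arbitrary compact sets | $d\sqrt{H^3T}$ |
| At most $K$ actions, any number of states | $\sqrt{dH^3T\log K}$ |
| Tabular, $N$ state-action pairs per stage | $\sqrt{NH^3T}$ |
| Tabular, plus states with controls in a separate $k$-dimensional subspace | $\sqrt{(N+k^2)H^3T}$ |

**Remark 3.9 (Scope).** The lower-order term has high degree, and we have not optimized it. Our initial states are i.i.d., while GWidExplore allows any oblivious sequence of contexts. Some restriction is necessary: with adaptively chosen contexts and $K=d$, regret is $\Omega(d^{3/4}\sqrt T)$ already for bandits (Jin, 2026).

## 4 ALGORITHM

The algorithm runs a short warm start, followed by phases of doubling length. Each round of a phase computes one policy and plays it twice. The first episode guides further exploration. The second is not read until the phase ends.

### 4.1 Notation and Parameters for the Algorithm

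Let $\eta$ be the universal constant of Lemma B.3, and let $\beta=C_0(dH\log T)^2$ for a sufficiently large universal $C_0$. If $T<\beta^5$, any policy satisfies Theorem 3.6(i), so assume $T\ge\beta^5$.

For $\Omega\succ0$, put $|x|_\Omega=\sqrt d\,\|\Omega^{-1/2}x\|_\infty$. This norm lies between $\|x\|_{\Omega^{-1}}$ and $\sqrt d\,\|x\|_{\Omega^{-1}}$. For $a\ge0$, maximizing $\langle w,x\rangle+a|x|_\Omega$ takes $2d$ oracle calls.

Each stage $h$ keeps a *planning set* of transitions $(x_i,r_i,s_i')$ with weights $\omega_i$. Define
$$\Omega_h=I_d+\sum_i\omega_ix_ix_i^\top,\qquad \operatorname{Reg}_h(f)=\Omega_h^{-1}\sum_i\omega_ix_if(s_i'),$$
and define $\operatorname{Reg}_h(r)$ in the same way with $r_i$ in place of $f(s_i')$.

### 4.2 Algorithm Description

All recursions run backward over stages. Here $s$ denotes a state of stage $h$, and maxima are over $x\in A(s)$.

**Warm start.** The *uncertainty function* is
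$$U(s)=\Big[\max_x\ \langle x,\operatorname{Reg}_h(U)\rangle+2\beta|x|_{\Omega_h}\Big]_0^1.\tag{4.1}$$
At the end of the warm start we freeze $U$, the matrices $\Lambda_h=\Omega_h$, the *reference value* $\bar V$, and a variance estimate $\hat v$:
$$w_h^0=\operatorname{Reg}_h(r)+\operatorname{Reg}_h(\bar V),\qquad\bar V(s)=\Big[\max_x\langle x,w_h^0\rangle\Big]_0^{H-h+1},$$
$$\hat v(x)=\langle x,\operatorname{Reg}_h(\bar V^2)\rangle-\big([\langle x,\operatorname{Reg}_h(\bar V)\rangle]_0^H\big)^2.$$
Let $v=v(s,x)$ be the least power of two that is at least $H+[\hat v(x)]_0^{H^2}+\beta^3U(s)$. The phases estimate the fixed vectors $\bar w_h=\theta_h+\mu_h\bar V$.

**Planning.** Given $w=(w_1,\dots,w_H)$, the policy $\mathrm{Plan}(w)$ plays the maximizer in
$$F(s)=\Big[\max_x\ \langle x,w_h+\operatorname{Reg}_h(F)\rangle+\beta^4|x|_{\Omega_h}-\bar V(s)\Big]_{-\beta^3U(s)}^{\beta^3U(s)}.\tag{4.2}$$

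**Algorithm 1**

1. Draw $N_0$ uniformly from $\{0,\dots,\lceil T^{1/3}\rceil-1\}$. For $N_0$ episodes, compute (4.1), play its maximizers, and add the transitions to the planning sets with weight $1$.
2. Compute and freeze $U,\Lambda,w^0,\bar V,v$. Set $\hat w=w^0$.
3. For phases $j=0,1,\dots$, until the episodes run out:
   - Set $S_h=\Lambda_h/\beta^2$ for every $h$.
   - For $2^j$ rounds:
     - Draw independent $G_h\sim\gamma$. Put $g_h=S_h^{-1/2}G_h$ and $\pi=\mathrm{Plan}(\hat w+\eta g)$.
     - Play $\pi$. Add each transition from $(s,x)$ to its planning set with weight $1/\max\{U(s),1/T\}$, and add $xx^\top/v$ to $S_h$.
     - Play $\pi$ again and set this episode aside.
   - Using the stage-$h$ transitions set aside in this phase, update
$$\hat w_h=\arg\min_w\ \beta^{-2}\|w-w_h^0\|_{\Lambda_h}^2+\sum\frac{(r+\bar V(s')-\langle x,w\rangle)^2}{v(s,x)}.$$

**Computation.** In each episode, a constant number of functions are evaluated at the at most $HT$ visited states. Each evaluation takes $O(d)$ oracle calls. This proves Theorem 3.6(ii).

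## 5 ANALYSIS OVERVIEW

**Planning has lower-order cost.** After the warm start, $U$ has mean $O(\beta^2T^{-1/6})$ under every policy. The function $F$ is bounded by a multiple of $U$, so regressing it involves little variance. As a result, $\mathrm{Plan}(w)$ is nearly optimal in the true MDP with reward vectors shifted by $w-\bar w$.

**Regret reduces to a sum of widths.** The set-aside episodes do not influence their own design, so the error of $\hat w$ is sub-Gaussian. Gopalan's argument then bounds regret by $\sum_{t,h}\mathbb E\langle G_{t,h},S_{t,h}^{-1/2}x_{t,h}\rangle$, where $t$ indexes rounds.

**The state reveals little about the Gaussian.** Definition 3.3 requires the action set to be independent of $G$. In an MDP, the policy steers toward states that $G$ favors. However, all transition laws of a stage are dominated by one measure of mass $O(d)$. The state therefore carries only $O(\log d)$ nats about $G$.

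**Changing designs cost only logarithms.** We show that $m$ nats of information about an action reduce its whitened variance to $O(\bar\Gamma^2/m)$. After logarithmically many repetitions, the remaining covariance has log-determinant $\widetilde O(\bar\Gamma^2/m)$. A log-determinant controls all the successive designs at once, and chaining over $m$ gives the potential lemma. The law of total variance then supplies the factor $H^{3/2}$.

**Adaptive exploration misses some subset.** The knowledge of a Bayesian learner is described by a random matrix. Suppose it is small on average at each point of a large separated set. We find a subset, with nearly the same entropy, on which it is small at all points simultaneously. Sudakov's inequality forces a large loss on that subset. Low regret therefore implies small covering numbers, and hence small width.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been independently verified.

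## A A POTENTIAL LEMMA FOR GAUSSIAN WIDTH

In this appendix, $Z$ is a random variable that determines a set $A_Z\in\mathcal A$, and $X\in A_Z$. A *description* is a variable $Y$ generated from $(Z,X)$ and fresh randomness. We write $\operatorname{mmse}(W\mid\cdot)=\mathbb E\|W-\mathbb E[W\mid\cdot]\|^2$.

**Lemma A.1 (Chaining).** *Let $W\in\mathbb R^d$ be a function of $(Z,X)$ with $\mathbb E\|W\|^2\le b$. Let $G$ be any random vector with $\mathbb ED(P_{G|Z}\|\gamma)\le a$, where $a\ge1$. Suppose that for each $m\in[1,d]$ some description satisfies $I(X;Y\mid Z)\le am$ and $\operatorname{mmse}(W\mid Z,Y)\le b/m$. Then $\mathbb E\langle G,W\rangle\le C\sqrt{ab}\log(2d)$.*

*Proof.* Take descriptions $Y_i$ for $m=2^i$, $0\le i\le i_*=\lfloor\log_2d\rfloor$, using independent randomness. Let $\mathcal F_i=\sigma(Z,Y_0,\dots,Y_i)$, $W_i=\mathbb E[W\mid\mathcal F_i]$ and $W_{-1}=0$.

The mean of any law $Q$ has squared norm at most $2D(Q\|\gamma)$. The chain rule and data processing therefore give
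$$\mathbb E\|\mathbb E[G\mid\mathcal F_i]\|^2\le2\big(a+I(X;Y_0,\dots,Y_i\mid Z)\big)\le6a2^i.$$
Also $\mathbb E\|W_i-W_{i-1}\|^2\le2b/2^i$. Hence $\mathbb E\langle G,W_i-W_{i-1}\rangle\le\sqrt{12ab}$.

The Donsker–Varadhan inequality, applied to $\|G\|^2/4$, gives $\mathbb E\|G\|^2\le4a+2d\le6ad$. Since $\mathbb E\|W-W_{i_*}\|^2\le2b/d$, the remainder also contributes at most $\sqrt{12ab}$. ∎

**Lemma A.2 (One description).** *Let $\lambda,m>0$ and $B=\mathbb E\operatorname{Cov}(X\mid Z)$. Some description satisfies*
$$I(X;Y\mid Z)\le m,\qquad\operatorname{tr}\big((B+\lambda I_d)^{-1}\mathbb E\operatorname{Cov}(X\mid Z,Y)\big)\le25\bar\Gamma_\lambda^2/m.$$

*Proof.* Let $L=(B+\lambda I_d)^{-1/2}$, $W=LX$ and $Y=\sigma W+G$, with fresh $G\sim\gamma$. Put
$$B_z=\operatorname{Cov}(W\mid Z=z),\qquad B_z'=\mathbb E[\operatorname{Cov}(W\mid Z,Y)\mid Z=z],\qquad e(\sigma)=\mathbb E\operatorname{tr}B_Z'.$$
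Then $\mathbb EB_Z\preceq I_d$ and $B_z'\preceq B_z$. Comparison with the estimator $Y/\sigma$ gives $B_z'\preceq\sigma^{-2}I_d$. We claim that
$$e(\sigma)\le5\bar\Gamma_\lambda/\sigma.\tag{A.1}$$

Let $X'$ be a fresh draw from the law of $X$ given $(Z,Y)$. The Jacobian of the posterior mean of $W$ is $\sigma$ times its posterior covariance. Gaussian integration by parts therefore gives $\mathbb E[LX'G^\top\mid Z=z]=\sigma B_z'$.

Draw independent copies $Z_1,\dots,Z_n$ of $Z$. Let $\hat B$, $\hat B'$ and $\hat\Sigma$ be the averages of $B_z$, $B_z'$ and $\mathbb E[WW^\top\mid Z=z]$ over these values. The uniform mixture of the $n$ conditional laws of $(A_Z,G,X')$ is allowed in Definition 3.3. The matrix $(I_d+\hat\Sigma)^{-1}L$ is admissible for it, because $\lambda L^2\preceq I_d$. Thus
$$\Gamma_\lambda/\sigma\ge\operatorname{tr}\big((I_d+\hat\Sigma)^{-1}\hat B'\big)\ge\operatorname{tr}\big((I_d+\hat B)^{-1}\hat B'\big)-n.$$
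For the second step, the difference $(I_d+\hat B)^{-1}-(I_d+\hat\Sigma)^{-1}$ has rank at most $n$ and lies between $0$ and $(I_d+\hat B)^{-1}$, while $\hat B'\preceq I_d+\hat B$.

Now $(I_d+\hat B)^{-1}\succeq\frac34I_d-\frac14\hat B$ and $\mathbb E[\hat B\mid Z_1]\preceq I_d+B_{Z_1}/n$. Taking expectations and using symmetry among the copies,
$$\frac{\Gamma_\lambda}\sigma+n\ge\frac{e(\sigma)}2-\frac{\mathbb E\operatorname{tr}(B_ZB_Z')}{4n}\ge\frac{e(\sigma)}2-\frac d{4n\sigma^2}.$$
For $\sigma\le\sqrt d$, the choice $n=\lceil\sqrt d/\sigma\rceil$ proves (A.1). For larger $\sigma$, use $e(\sigma)\le d/\sigma^2$.

The identity of Guo et al. (2005) states that $I(X;Y\mid Z)=\int_0^\sigma ue(u)\,du$. By (A.1) this is at most $5\bar\Gamma_\lambda\sigma$. Take $\sigma=m/(5\bar\Gamma_\lambda)$. ∎

**Lemma A.3 (Repeated descriptions).** *Let $\lambda=2^{-J}$ for an integer $J\ge1$, and let $m\in[1,d]$. Some description satisfies $I(X;Y\mid Z)\le Jm$ and*
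$$\log\det\big(I_d+\lambda^{-1}\mathbb E\operatorname{Cov}(X\mid Z,Y)\big)\le51J\bar\Gamma_\lambda^2/m.$$

*Proof.* Apply Lemma A.2 $J$ times, each time adjoining the new description to $Z$. Let $B^{(j)}$ be the mean conditional covariance after $j$ steps, and let $\phi_j=\log\det(I_d+2^jB^{(j)})$. For $j<J$, monotonicity and concavity of $\log\det$ give
$$\phi_{j+1}\le\log\det\big(I_d+2^jB^{(j)}+2^{j+1}B^{(j+1)}\big)\le\phi_j+2\operatorname{tr}\big((B^{(j)}+2^{-j}I_d)^{-1}B^{(j+1)}\big).$$
The last term is at most $50\bar\Gamma_\lambda^2/m$. Finally, $\phi_0\le1\le\bar\Gamma_\lambda^2/m$. ∎

**Lemma A.4 (Width potential).** *Let $\tau\in\{1,\dots,N\}$ be a function of $Z$, let $\lambda=2^{-J}$, and suppose*
$$M_t^\top M_t\preceq\big(\lambda I_d+\mathbb E[XX^\top\mathbf 1\{\tau\le t\}]\big)^{-1}\quad\text{for all }t.$$
*If $\mathbb ED(P_{G|Z}\|\gamma)\le J$, then $\mathbb E\langle G,M_\tau X\rangle\le C\bar\Gamma J\log(2d)$.*

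*Proof.* For positive semidefinite matrices $B_t$, concavity of $\log\det$ gives
$$\sum_t\operatorname{tr}\Big(\big(\lambda I_d+\textstyle\sum_{i\le t}B_i\big)^{-1}B_t\Big)\le\log\det\big(I_d+\lambda^{-1}\textstyle\sum_tB_t\big).$$
Let $W=M_\tau X$. With $B_t=\mathbb E[XX^\top\mathbf 1\{\tau=t\}]$, this yields $\mathbb E\|W\|^2\le2dJ$.

Next take $Y$ from Lemma A.3, and use the smaller matrices $B_t=\mathbb E[\operatorname{Cov}(X\mid Z,Y)\mathbf 1\{\tau=t\}]$. This yields $\operatorname{mmse}(W\mid Z,Y)\le51J\bar\Gamma^2/m$. Apply Lemma A.1 with $a=J$ and $b=51J\bar\Gamma^2$. ∎

## B PROOF OF THE UPPER BOUND

We use four known facts.

- **Freedman's inequality.** A martingale started at zero, with increments bounded by $b$ and total conditional variance at most $\sigma^2$, ever exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2\sigma^2+2bu/3))$.
- **Elliptical potential.** If $\Omega_0\succeq I_d$, $\Omega_i=\Omega_{i-1}+y_iy_i^\top$ and $\|y_i\|_{\Omega_{i-1}^{-1}}\le1$, then $\sum_{i\le n}\|y_i\|^2_{\Omega_{i-1}^{-1}}\le2\log\det\Omega_n$.
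- **Matrix concentration.** Let $0\preceq Y_i\preceq I_d/\beta$ be adapted, with conditional means $\bar Y_i$. With probability at least $1-2de^{-\beta/4}$, all partial sums satisfy $\frac12\sum\bar Y_i-\frac14I_d\preceq\sum Y_i\preceq2\sum\bar Y_i+\frac14I_d$. This follows from the trace-exponential supermartingale of Tropp (2011), since the conditional means of $e^{-\beta Y_i}$ and $e^{\beta Y_i}$ are at most $e^{-\beta\bar Y_i/2}$ and $e^{2\beta\bar Y_i}$.
- **Convex comparison** (van Handel, 2025). If $Y$ is centered and $\mathbb P(|\langle z,Y\rangle|>u)\le2e^{-u^2/2}$ for all unit $z$ and $u>0$, then $\mathbb Ef(Y)\le\mathbb Ef(CG)$ for every convex $f$, where $G$ is standard Gaussian.

Call an event *negligible* if it has probability $O(T^{-20})$. We always have $\|\hat w_h\|\le T^3$ and $\|g_h\|\le\beta\|G_h\|$. So each per-round quantity below has second moment $O(T^{10})$, and a negligible event changes its expectation by $O(T^{-5})$.

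### B.1 Regression and the warm start

The functions $U$, $\bar V/H$, $\bar V^2/H^2$ and, when $\|w_h\|\le T^4$ for all $h$, $F/\beta^3$ take values in $[-1,1]$. At each stage they are specified by $O(d^2)$ parameters of size at most $T^C$, and they are $T^C$-Lipschitz in these parameters, uniformly over states. They therefore lie in a fixed class $\mathcal V$ that has a $T^{-3}$-net, in the supremum norm, of log-size $O(d^2\log T)$.

**Lemma B.1.** *Outside a negligible event, the following holds at all times and stages. Suppose $f\in\mathcal V$, and every stored transition satisfies $\omega_iP(f^2)(x_i)\le1$ and $\omega_i\|x_i\|_{\Omega_{(i-1)}^{-1}}\le1$, where $\Omega_{(i)}$ is the matrix after $i$ transitions. Then*
$$\|\operatorname{Reg}_h(f)-\mu_hf\|_{\Omega_h}\le\beta/(4H^2).$$
*During the warm start, the same bound holds for $\operatorname{Reg}_h(r)-\theta_h$.*

*Proof.* Fix $f$ in the net of $\mathcal V$ and $z$ in a $T^{-3}$-net of $\mathbb B^d$. Consider the martingale $\sum_i\omega_i\langle z,x_i\rangle(f(s_i')-Pf(x_i))$. Stop it before the first $i$ at which $\|z\|_{\Omega_{(i)}}>2$, $\omega_iP(f^2)(x_i)>2$, or $\omega_i\|x_i\|_{\Omega_{(i-1)}^{-1}}>1$.

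Its increments are at most $4$ and its total variance is at most $8$. By Freedman's inequality and a union bound, all these martingales stay below $Cd^2\log T$. For any $f$ satisfying the hypotheses and any $z$ with $\|z\|_{\Omega_h}=1$, the martingale of the nearest net points has not been stopped, and passing to it changes the sum by $O(1)$. The ridge bias is at most $2\sqrt d$. Rewards are treated in the same way. ∎

Call the warm start *good* if these bounds hold at its end. Let $\varepsilon$ be the mean of the frozen $U$ under the initial law.

**Lemma B.2.** *We have $\mathbb E\varepsilon\le\beta^2T^{-1/6}$. After a good warm start, for all $s$, all $x\in A(s)$ and all policies $\pi$:*

*(a) $U(s)\ge\max\{PU(x),\|x\|_{\Lambda_h^{-1}}\}$, and hence $\mathbb E_\pi U(s_h)\le\varepsilon$.*

*(b) $\sum_h\|w_h^0-\bar w_h\|_{\Lambda_h}^2\le\beta^2$ and $|\bar V(s)-\max_x\langle x,\bar w_h\rangle|\le\beta U(s)$.*

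*(c) $\operatorname{Var}(r+\bar V(s')\mid x)\le2v$ and $\sum_h\mathbb E_\pi v(s_h,x_h)\le6H^2+\beta^4\varepsilon$.*

*Proof.* By Lemma B.1, the expression maximized in (4.1) lies between $PU(x)+\|x\|_{\Omega_h^{-1}}$ and $PU(x)+3\beta\sqrt d\,\|x\|_{\Omega_h^{-1}}$. The lower bound gives (a).

By the upper bound, in each warm-start episode the initial mean of $U$ is at most $3\beta\sqrt d\sum_h\mathbb E\|x_h\|_{\Omega_h^{-1}}$. Sum this over a run of $T_0=\lceil T^{1/3}\rceil$ episodes. The elliptical potential bound gives a total of $O(\beta dH\sqrt{T_0\log T})$. Since $N_0$ is uniform, dividing by $T_0$ bounds $\mathbb E\varepsilon$.

Part (b) follows from Lemma B.1 and (a), because $\langle x,\bar w_h\rangle\in[0,H-h+1]$.

Similarly, $|\hat v(x)-\operatorname{Var}(\bar V(s')\mid x)|\le\beta U(s)$, which gives the first claim in (c). By (b), $\bar V(s)-P\bar V(x)\ge-\beta U(s)$. The expectations of $\bar V(s_h)-P\bar V(x_h)$ telescope to at most $H$. Therefore
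$$\sum_h\mathbb E_\pi\operatorname{Var}(\bar V(s_{h+1})\mid x_h)\le\sum_h\mathbb E_\pi\big[\bar V(s_h)^2-(P\bar V(x_h))^2\big]\le2H\sum_h\mathbb E_\pi\big(\bar V(s_h)-P\bar V(x_h)\big)_+\le2H^2(1+\beta\varepsilon).$$
The second claim now follows from the definition of $v$. ∎

From here on, expectations are restricted to the event of a good warm start.

### B.2 Estimation within a phase

Let $\mathbb E_t$ condition on everything before the Gaussian draw of round $t$. Let $S_{t,h}$ be the matrix used in that round, and put
$$\bar S_{t,h}=\beta^{-2}\Lambda_h+\sum_{i\le t}\mathbb E_i[x_{i,h}x_{i,h}^\top/v_{i,h}],$$
where the sum is over rounds of the current phase. Let $S_h$ be the matrix at the end of the phase. Let $\tilde S_h$ be its analogue built from the set-aside episodes.

Since $v\ge\beta^3U\ge\beta^3\|x\|_{\Lambda_h^{-1}}$, each term $xx^\top/v$ is at most $\beta^{-1}\cdot\beta^{-2}\Lambda_h$. The two episodes of a round have the same conditional law. Matrix concentration, after whitening by $\beta^{-2}\Lambda_h$, shows that outside a negligible event
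$$S_{t,h}\succeq\tfrac12\bar S_{t,h},\qquad\tilde S_h\succeq\tfrac14S_h.\tag{B.1}$$

**Lemma B.3.** *There is a universal $\eta$ with the following property. Let $e=\hat w-\bar w\in\mathbb R^{dH}$ be the error at the end of a completed phase. Outside a negligible event, $\|e_h\|_{\Lambda_h}\le\beta^2/2$ for all $h$. Moreover, let $\Psi$ be even and convex with $0\le\Psi(u)\le2\sum_h\|u_h\|$. Then, for every round $t$ of that phase,*
$$\mathbb E\Psi(2e)\le\mathbb E\Psi(\eta g_t/2)+O(T^{-5}).$$

*Proof.* Condition on the history before the phase, and on the Gaussians and first episodes of the phase. This fixes the policies and the matrices $S_h$. The set-aside episodes remain independent runs of those policies. With $\xi=r+\bar V(s')-\langle x,\bar w_h\rangle$,
$$e_h=\tilde S_h^{-1}\Big(\beta^{-2}\Lambda_h(w_h^0-\bar w_h)+\sum x\,\xi/v\Big).$$
Let $\chi_h=\mathbf 1\{\tilde S_h\succeq S_h/4\}$ and $Y=(\chi_hS_h^{1/2}e_h)_h$. For a unit vector $z=(z_h)_h$, put $a_h=\chi_h\tilde S_h^{-1}S_h^{1/2}z_h$. Then $\|a_h\|_{\tilde S_h}\le2\|z_h\|$.

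By Lemma B.2(b), the bias contributes at most $2$ to $|\langle z,Y\rangle|$. The rest is $\sum_h\sum\langle a_h,x\rangle\xi/v$. Reveal the set-aside episodes stage by stage, so that all stage-$h$ actions precede all stage-$h$ outcomes. In this order $a_h$ is predictable and the sum is a martingale. Its variance is at most $2\sum_h\|a_h\|_{\tilde S_h}^2\le8$. Its increments are at most $2\beta\|x\|_{\Lambda_h^{-1}}H/v\le1/\beta$. Hence
$$\mathbb P(|\langle z,Y\rangle|>2+u)\le2e^{-u^2/17}\qquad(0\le u\le\beta).$$

A union bound over coordinates shows that $\|Y\|>\beta/2$ is negligible. Together with (B.1) and $\Lambda_h\preceq\beta^2S_h$, this gives the first claim.

The vector $Y'=Y\mathbf 1\{\|Y\|\le\beta/2\}$ has sub-Gaussian tails at all levels, with a universal constant. Multiplying it by an independent sign centers it and does not change an even function of it. Let $S$ be the block-diagonal matrix with blocks $S_h$. For a universal $\eta$, convex comparison gives
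$$\mathbb E\Psi(2S^{-1/2}Y')\le\mathbb E\Psi(\eta S^{-1/2}G/2).$$
Finally, $S_h\succeq S_{t,h}$, and the mean of a convex function of a centered Gaussian increases with the covariance. ∎

### B.3 Planning error and the sum of widths

Let $\Delta(\pi)$ be the suboptimality of $\pi$, let $\pi^*$ be optimal, and put $\psi^\pi=(\mathbb E_\pi x_h-\mathbb E_{\pi^*}x_h)_h$. Define
$$\Phi(u)=\sup_\pi\{\langle u,\psi^\pi\rangle-\Delta(\pi)\}.$$
This function is convex, with $0\le\Phi(u)\le2\sum_h\|u_h\|$. In round $t$, let $w_t=\hat w+\eta g_t$ and $u_t=w_t-\bar w$. The *planning error*
$$\zeta_t=\Phi(u_t)-\langle u_t,\psi^{\pi_t}\rangle+\Delta(\pi_t)$$
is the suboptimality of $\pi_t$ when the reward vectors are $\theta_h+u_{t,h}$.

**Lemma B.4.** $\sum_t\mathbb E\zeta_t\le C\beta^6T^{5/12}$.

*Proof.* Outside a negligible event determined before the policy is played, the bounds of Lemma B.1 hold and $\|u_{t,h}\|_{\Lambda_h}\le\beta^2$ for all $h$. Let $F^*$ be the optimal value function under the shifted rewards, minus $\bar V$. It satisfies
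$$F^*(s)=\max_x\{\langle x,w_{t,h}\rangle+PF^*(x)\}-\bar V(s).$$
Lemma B.2 gives $|\max_x\langle x,w_{t,h}\rangle-\bar V(s)|\le2\beta^2U(s)$ and $PU\le U$. By induction, $|F^*|\le2H\beta^2U\le\beta^3U$.

Since $|F|\le\beta^3U$, Lemma B.2(a) verifies both hypotheses of Lemma B.1 for $F/\beta^3$. So the bonus in (4.2) exceeds the regression error. By induction $F\ge F^*$, and the lower clip is never active. Unrolling (4.2) along $\pi_t$ gives
$$\zeta_t\le2\beta^4\sqrt d\sum_h\mathbb E_{\pi_t}\|x_h\|_{\Omega_h^{-1}}.$$
At each stage, Cauchy–Schwarz and the elliptical potential bound give
$$\sum_t\|x_{t,h}\|_{\Omega_h^{-1}}\le C\Big(d\log T\sum_t\omega_{t,h}^{-1}\Big)^{1/2}.$$
Finally, $\mathbb E\sum_t\omega_{t,h}^{-1}\le T\,\mathbb E\varepsilon+1\le2\beta^2T^{5/6}$. ∎

**Lemma B.5.** *Fix a phase and a stage $h$, and let $n=\sum_t\mathbb E_tv_{t,h}$. On the event (B.1),*
$$\sum_t\mathbb E_t\langle g_{t,h},x_{t,h}\rangle\le C\bar\Gamma(\mathcal A)\sqrt n\,\log^{5/2}T.$$

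*Proof.* We first bound the law of the state. For $h\ge2$, choose actions $b_i$ of stage $h-1$ that form a basis of the span of all actions of that stage, with volume at least half the supremum. By Cramer's rule, every action has coefficients at most $2$ in absolute value in this basis. So, whatever happened earlier,
$$\mathbb P(s_h=s\mid\text{past})\le2\sum_i\langle b_i,\mu_{h-1}(s)\rangle\qquad(s\ne\bot).$$
Adding a unit mass at $\bot$ gives a fixed dominating measure of mass at most $2d+1$. For $h=1$, use the initial law.

Fix a realization of the run. Let $Q_t$ be the conditional law of $(G_{t,h},s_h,x_h)$ in round $t$, and let $N$ be the number of rounds in the phase. Define a probability law $Q$ by $Q(\tau=t,\cdot)=v\,Q_t(\cdot)/n$. Put $Z=(\tau,s_h,v)$ and $X=x_h/v$.

The weight $v$ is a power of two in $[1,4\beta^3]$, so it takes $O(\log T)$ values. Thus $X$ lies in a set determined by $Z$, taken from $\{\{0\}\}$ and $O(\log T)$ rescaled copies of $\mathcal A$. By Lemma 3.4, this family has width at most $C\sqrt{\log T}\,\Gamma(\mathcal A)$.

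By the domination above and $n\ge N$, the law of $(G,Z)$ under $Q$ is at most $Cd\beta^3\log T$ times the product of $\gamma$ and a probability measure. Hence $\mathbb E_QD(Q_{G|Z}\|\gamma)\le C\log T$.

Moreover, $\bar S_{t,h}\succeq\beta^{-2}I_d+n\,\mathbb E_Q[XX^\top\mathbf 1\{\tau\le t\}]$. So Lemma A.4 applies with $M_t=\sqrt{n/2}\,S_{t,h}^{-1/2}$ and $J=O(\log T)$. The sum in the statement equals $\sqrt{2n}\,\mathbb E_Q\langle G,M_\tau X\rangle$. ∎

### B.4 Proof of Theorem 3.6(i)

We follow Gopalan (2026), keeping track of the planning error. Write $u_t=e+\eta g_t$, where $e$ is the error of the current $\hat w$. The definition and convexity of $\Phi$ give
$$\langle e,\psi^{\pi_t}\rangle\le\tfrac12\Phi(2e)+\tfrac12\Delta(\pi_t),\qquad\Phi(u_t)\ge2\Phi(\eta g_t/2)-\tfrac12\Phi(-2e).$$
Let $\Psi(u)=\frac12(\Phi(u)+\Phi(-u))$. Substitute these two inequalities in the definition of $\zeta_t$. Since $g_t$ is conditionally symmetric,
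$$\tfrac12\mathbb E\Delta(\pi_t)\le\eta\sum_h\mathbb E\langle g_{t,h},x_{t,h}\rangle+\mathbb E\zeta_t+\mathbb E\Psi(2e)-2\,\mathbb E\Psi(\eta g_t/2).$$

Each phase has at most twice as many rounds as its predecessor. By Lemma B.3, its terms $\mathbb E\Psi(2e)$ are cancelled by the negative terms of the predecessor, up to $O(1)$ in total. The first phase has one round, in which $\Psi(2e)\le4H\beta$.

Apply Lemma B.5, then Cauchy–Schwarz over the $O(H\log T)$ pairs of a stage and a phase, and then Lemma B.2(c). This gives
$$\sum_{t,h}\mathbb E\langle g_{t,h},x_{t,h}\rangle\le C\bar\Gamma\log^3T\sqrt{HT\big(6H^2+\beta^6T^{-1/6}\big)}.$$
Each round uses two episodes, and the warm start costs at most $H\lceil T^{1/3}\rceil$. Adding Lemma B.4 gives
$$\mathbb ER_T\le C\bar\Gamma\sqrt{H^3T}\log^3T+C\beta^6T^{5/12}.\qquad∎$$

## C PROOF OF THE LOWER BOUND

Fix an integer $n\ge1$ and $b>0$, and put $\lambda=d/(nb^2)$. A *selection problem* consists of a finite set $\mathcal Q\subseteq\bigcup\mathcal A$, a distribution $p$ on members of $\mathcal A$ contained in $\mathcal Q$, and a prior for $\vartheta\in b\mathbb B^d$.

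A strategy makes $n$ adaptive queries $x\in\mathcal Q$, each returning $\langle\vartheta,x\rangle$ plus independent $\mathcal N(0,1)$ noise. It then receives $A\sim p$, selects $\hat x\in A$, and loses $\max_{x\in A}\langle\vartheta,x-\hat x\rangle$. Let $\epsilon^*$ be the supremum, over selection problems, of the least expected loss.

**Proposition C.** *Under Assumption 3.5, if $\lambda\le1/\kappa$, then*
$$\sqrt n\,\epsilon^*\ge c\max\{\sqrt d,\ \Gamma_\lambda/\log^2(2d)\}.$$

To prove it, fix any $R>\sqrt n\,\epsilon^*$ and write $\ell=\log(2d)$.

### C.1 Subsets that a learner misses

**Lemma C.1.** *Let $\delta\in(0,1)$, and let $\mathcal U\subseteq\mathbb B^d$ be finite. Let $\Pi$ be a random matrix with $0\preceq\Pi\preceq I_d$ and $\mathbb E\,u^\top\Pi u\le\delta$ for all $u\in\mathcal U$. There is $C_\delta$, depending only on $\delta$, such that if $k\ge2$ and $\log|\mathcal U|\ge C_\delta\,\ell\log k$, then some $k$-point set $\mathcal U'\subseteq\mathcal U$ satisfies*
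$$\mathbb E\max_{u\in\mathcal U'}u^\top\Pi u\le4\delta.$$

*Proof.* Pad $\Pi$ with a zero row and column, and put $\sigma_u=uu^\top\oplus(1-\|u\|^2)$. Call a matrix $\omega$ *accurate for $u$* if
$$\mathbb P\big(|\operatorname{tr}((\sigma_u-\omega)\Pi)|>\delta\big)\le\delta/k.$$

Draw independent copies $\Pi_1,\Pi_2,\dots$. For each $u$, start with $L=0$ and maintain $\omega=e^L/\operatorname{tr}e^L$. While $\omega$ is not accurate for $u$, advance to the next $i$ with $|\operatorname{tr}((\sigma_u-\omega)\Pi_i)|>\delta$. Add $\pm(\delta/2)\Pi_i$ to $L$, using the sign of this trace.

The potential $\log\operatorname{tr}e^L-\operatorname{tr}(\sigma_uL)$ is nonnegative and starts at $\log(d+1)$. By the Golden–Thompson inequality and $e^y\le1+y+y^2$ on $[-1,1]$, each update lowers it by at least $\delta^2/4$. So there are at most $m=\lceil4\delta^{-2}\log(d+1)\rceil$ updates.

Each wait has mean at most $k/\delta$. With probability at least $1/2$, the procedure therefore ends within the first $2mk/\delta$ copies. Fix a realization of the copies for which this happens for at least half of $\mathcal U$. The final $\omega$ is determined by the positions and signs of the updates, so on this half it takes at most $(4ek/\delta)^m$ values.

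For $C_\delta$ large enough, some $k$ points share an accurate $\omega$. With probability at least $1-\delta$, their values $u^\top\Pi u$ are all within $2\delta$ of one another. Their expected maximum is thus at most $\delta+2\delta+\delta$. ∎

**Lemma C.2.** *Let $\mathcal Q\subseteq\bigcup\mathcal A$ be finite and nonempty, and let $M$ be symmetric with $\|M\|_{\mathrm{op}}^2\le1/\lambda$. There is a matrix $\Sigma$ in the convex hull of $\{Mxx^\top M:x\in\mathcal Q\}$ with the following property. Suppose $A\in\mathcal A$ is contained in $\mathcal Q$, the points $Mx$ for $x\in A$ are $\rho/2$-separated, and for some $z$ all of them satisfy*
$$\|Mx-z\|\le2\rho,\qquad\|Mx-z\|_\Sigma\le16\rho.$$
*Then $\log|A|\le C\ell(1+R^2/\rho^2)$. If $|A|=2$, then $\rho\le CR$.*

*Proof.* Let $\vartheta=aMG$, where $G\sim\gamma$, $a=\sqrt{\alpha/n}$, and $\alpha$ is a small universal constant. Then $\|\vartheta\|\le b$ whenever $\|G\|^2\le d/\alpha$.

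Consider the prior conditioned on that event. The loss vectors of randomized strategies, indexed by the finitely many members of $\mathcal A$ inside $\mathcal Q$, form a convex set. By the minimax theorem, one strategy has loss at most $R/\sqrt n$ on every such member.

Run this strategy under the unconditioned prior, with queries $x_i$. Put $y_i=Mx_i$ and
$$\Sigma=\frac1n\mathbb E\sum_iy_iy_i^\top,\qquad\Pi=I_d-\Big(I_d+a^2\sum_iy_iy_i^\top\Big)^{-1}.$$
Then $0\preceq\Pi\preceq I_d$ and $\mathbb E\Pi\preceq\alpha\Sigma$.

Let $\hat G$ be the final posterior mean of $G$. For fixed $y$, the successive posterior means of $\langle G,y\rangle$ have conditionally Gaussian increments, whose variances sum to $\|y\|_\Pi^2$. Hence $\mathbb E\exp(t\langle\hat G,y\rangle-t^2\|y\|_\Pi^2/2)=1$ for all $t$. For a $k$-point set $A'\subseteq A$ with $k\ge2$, summing over its points, applying Jensen's inequality and optimizing $t$ give
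$$\mathbb E\max_{x\in A'}\langle\hat G,Mx-z\rangle\le\Big(2\log k\ \mathbb E\max_{x\in A'}\|Mx-z\|_\Pi^2\Big)^{1/2}.\tag{C.1}$$
The left side bounds $\mathbb E\langle G,M\hat x-z\rangle$ for the strategy's selection from $A'$. On the other hand, Sudakov's inequality gives, for a universal $c_0\in(0,1)$,
$$\mathbb E\max_{x\in A'}\langle G,Mx-z\rangle\ge c_0\rho\sqrt{\log k}.$$

Take $\delta=c_0^2/128$ and $\alpha\le\delta/64$. The points $u=(Mx-z)/(2\rho)$ then satisfy $\mathbb E\,u^\top\Pi u\le\delta$. Suppose $A'$ satisfies the conclusion of Lemma C.1. Then (C.1) is at most $\frac12c_0\rho\sqrt{\log k}$, so the expected loss on $A'$ is at least $\frac12ac_0\rho\sqrt{\log k}$.

The event $\|G\|^2>d/\alpha$ contributes at most $4a\rho\,\mathbb E[\|G\|\mathbf 1\{\|G\|^2>d/\alpha\}]$ to this loss. For small $\alpha$, uniformly in $d$, that is at most half of the lower bound. Since $A'\in\mathcal A$ by Assumption 3.5(a), we obtain
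$$\rho^2\log k\le C_1R^2.$$

Let $k\ge2$ be the least integer that violates this inequality. Lemma C.1 then forces $\log|A|<C_\delta\ell\log k$, which is the first claim. If $|A|=2$, then $A'=A$ already has expected maximum at most $2\delta$, which gives the second. ∎

### C.2 Proof of Proposition C

**Two-point sets.** Let $\mathcal Q$ be the $2k$ points of Assumption 3.5(c), and let $M$ whiten their uniform distribution. The points $Mx$ are orthogonal, of norm $\sqrt{2k}$. Some pair has total weight at most $1/k$ in the convex combination defining $\Sigma$. Both of its points then satisfy $\|Mx\|_\Sigma^2\le4k$. Lemma C.2 with $z=0$ and $\rho=\sqrt k$ gives $R\ge c\sqrt d$.

**Covering numbers.** For a finitely supported law of $(A,X)$ with $X\in A\in\mathcal A$, write $M=(\mathbb EXX^\top+\lambda I_d)^{-1/2}$. Let $N(\rho)$ be the least $N$ with the following property. For every such law, one can assign $N$ centers to each value of $A$ so that, with probability at least $1/2$, $MX$ is within $\rho$ of a center of $A$. By Markov's inequality, $N(\rho)=1$ for $\rho\ge\sqrt{2d}$.

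Apply the definition repeatedly, each time removing exactly half of the remaining mass and using extra randomness if needed. A conditional law of mass $2^{1-i}$ has a whitening matrix $M_i$ with $\|My\|\le2^{(i-1)/2}\|M_iy\|$ for all $y$. We obtain a level $\mathsf L$ with $\mathbb P(\mathsf L=i)=2^{-i}$ such that
$$\text{on }\{\mathsf L=i\},\ MX\text{ is within }2^{(i-1)/2}\rho\text{ of one of }N(\rho)\text{ centers determined by }(A,i).\tag{C.2}$$

**Halving the radius.** On $\{\mathsf L\le2\}$, let $\xi$ be $MX$ minus its center, and otherwise let $\xi=0$. Put $B=\mathbb E\xi\xi^\top$, so that $\operatorname{tr}B\le4\rho^2$.

Let $\mathcal Q$ consist of the support points of $X$ with $\|Mx\|_B^2\le32\rho^2$. Since $\mathbb E\|MX\|_B^2\le\operatorname{tr}B$, we have $\mathbb P(X\notin\mathcal Q)\le1/8$. The matrix $\Sigma$ of Lemma C.2 satisfies $\mathbb E\|\xi\|_\Sigma^2=\operatorname{tr}(\Sigma B)\le32\rho^2$. Hence $\mathbb P(\|\xi\|_\Sigma>16\rho)\le1/8$.

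With probability at least $1/2$, we therefore have $\mathsf L\le2$, $X\in\mathcal Q$ and $\|\xi\|_\Sigma\le16\rho$. For each $A$ and each of its $2N(\rho)$ centers, take a maximal $\rho/2$-separated subset of the points $MX$ arising in this way. It covers those points at radius $\rho/2$, and Lemma C.2 bounds its size. Thus
$$\log N(\rho/2)\le\log(2N(\rho))+C\ell(1+R^2/\rho^2).$$
Iterating from $\rho=\sqrt{2d}\le CR$ gives $\log N(\rho)\le C\ell R^2/\rho^2$ for all $\rho>0$.

**From covers to width.** Given $m\in[1,d]$, use (C.2) with $\rho=R/\sqrt m$, and let $i_0=\lceil\log_2d\rceil$. If $\mathsf L\le i_0$, describe $X$ by its level and center. Otherwise, report that $\mathsf L>i_0$, together with $MX/\rho+G'$ for a fresh $G'\sim\gamma$. This description satisfies
$$I(X;Y\mid A)\le2\log2+\log N(\rho)+\frac d{2\rho^2}\le C\ell m,\qquad\operatorname{mmse}(MX\mid A,Y)\le\Big(\frac{i_0}2+1\Big)\rho^2\le\frac{C\ell R^2}m.$$
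Lemma A.1 with $Z=A$ gives $\mathbb E\langle G,MX\rangle\le C\ell^2R$ for every coupling with a standard Gaussian $G$ independent of $A$.

Finitely supported laws suffice in Definition 3.3, since $\lambda>0$ and $X$ can be rounded to a fine finite net of $A$. Hence $\Gamma_\lambda\le C\ell^2R$. Let $R\downarrow\sqrt n\,\epsilon^*$. ∎

### C.3 Proof of Theorem 3.6(iii)

Take $n=\lceil2T/H\rceil$ and $b=n^{-2/5}$. Then $d/(nb^2)\le d(H/T)^{1/5}\le1/\kappa$. Choose a selection problem whose least expected loss is at least $\epsilon^*/2$.

At each stage, the states are the sets in the support of $p$, and the initial law is $p$. Every action earns reward $1=\langle\iota,x\rangle$. Draw $\vartheta_1,\dots,\vartheta_{H-1}$ independently from the prior.

After action $x$ at stage $h<H$, a coin is tossed with probability $1/H$. It shows heads with probability $\frac12+\langle\vartheta_h,x\rangle/\sqrt{2\pi}$. Tails ends the episode, and in all other cases the next state is drawn from $p$. This is a linear MDP, with
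$$\mu_h(s')=p(s')\Big[\Big(1-\frac1{2H}\Big)\iota+\frac{\vartheta_h}{\sqrt{2\pi}\,H}\Big].$$

Every state of stage $h+1$ has optimal value at least $(H-h)/e$. By the performance-difference identity, the expected regret is at least
$$c\sum_{t=1}^T\sum_{h\le H/2}\mathbb E\Big[\mathbf 1\{s_{t,h}\ne\bot\}\max_{x\in A(s_{t,h})}\langle\vartheta_h,x-x_{t,h}\rangle\Big].$$

Fix $(t,h)$, and draw in advance the indicators of which coins are to be tossed. With probability at least $1/(2e)$, stage $h$ has at most $n$ tosses in total and episode $t$ has none before stage $h$. Condition on any such pattern.

The learner now yields a selection strategy for $\vartheta_h$. The strategy simulates all other stages itself. It replaces each stage-$h$ toss by the sign of a Gaussian query, and presents the final set as $s_{t,h}$.

A query with mean $y$ is positive with probability within $|y|^3/15$ of $\frac12+y/\sqrt{2\pi}$. The simulation therefore has total variation error at most $nb^3/15$. Losses are at most $2b$, so the expected loss changes by at most $nb^4=n^{-3/5}$. By Proposition C, this is at most $\epsilon^*/4$ once $n\ge C$.

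Each term of the double sum is thus at least $c\epsilon^*$. We conclude that $\mathfrak R_T(\mathcal A)\ge cHT\epsilon^*$. Proposition C and the monotonicity of $\Gamma_\lambda$ finish the proof. ∎

## D FINITE PRECISION

**Lemma D.1.** *If all features lie in $q^{-1}\mathbb Z^d$ and $\lambda\le1/(4q^2d^4)$, then $\Gamma\le C\log^2(2dq)\,\bar\Gamma_\lambda$.*

*Proof.* By monotonicity, we may take $\lambda=2^{-J}$ with $J=\lceil\log_2(2q^2d^4)\rceil$. Let $(A,G,X,M)$ be admissible for $\Gamma$, and let $\mathcal E=\{\|MX\|^2\le d^3\}$. Then $\mathbb P(\mathcal E^c)\le d^{-2}$, and Hölder's inequality gives
$$\mathbb E[\langle G,MX\rangle\mathbf 1_{\mathcal E^c}]\le\sqrt d\,\big(\mathbb E\|G\|^4\,\mathbb P(\mathcal E^c)\big)^{1/4}\le2\sqrt d.$$

Put $Z=(A,\mathbf 1_{\mathcal E})$ and $W=MX\mathbf 1_{\mathcal E}$. Then $\mathbb ED(P_{G|Z}\|\gamma)\le\log2$. For $m\in[1,d]$, take $Y$ from Lemma A.3 and let $B=\mathbb E\operatorname{Cov}(X\mid Z,Y)$.

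Let $\xi=X-X'$, where $X'$ is a conditionally independent copy of $X$ given $(Z,Y)$. Let $\mathcal L$ be the span of $d^4$ further independent copies $\xi_i$ of $\xi$.

The vectors $q\xi_i$ are integral. In the expansion of the following determinant by Gram minors, each subset of a basis chosen from them contributes at least $1$. Thus $\det(I_d+q^2\sum_i\xi_i\xi_i^\top)\ge2^{\dim\mathcal L}$. By Jensen's inequality,
$$(\log2)\,\mathbb E\dim\mathcal L\le\log\det(I_d+2q^2d^4B)\le51J\bar\Gamma_\lambda^2/m.$$

Exchangeability gives $\mathbb P(\xi\notin\mathcal L)\le d^{-3}$. Also, $\mathbb E[M\xi\xi^\top M^\top]\preceq2I_d$, and $\|M\xi\|^2\le4d^3$ on $\mathcal E$. Splitting according to whether $\xi\in\mathcal L$,
$$\operatorname{mmse}(W\mid Z,Y)=\tfrac12\mathbb E[\|M\xi\|^2\mathbf 1_{\mathcal E}]\le\mathbb E\dim\mathcal L+2\le CJ\bar\Gamma_\lambda^2/m.$$
Lemma A.1 now gives $\mathbb E\langle G,W\rangle\le CJ\log(2d)\,\bar\Gamma_\lambda$. ∎

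**Proof of Corollary 3.7.** For $T\ge(2dHq\kappa)^C$, the second term of Theorem 3.6(i) is $O(\sqrt T)$. The hypothesis of Theorem 3.6(iii) holds, and its $\lambda$ satisfies the hypothesis of Lemma D.1. Combining these bounds with $\bar\Gamma\le C\Gamma$ gives the corollary. ∎
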